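# A Short Proof that Kac's Random Walk Improves Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature estimators of the Gaussian kernel become more accurate in high dimensions when their frequencies are orthogonal. Choromanski, Rowland, Chen and Weller (2019) showed that this gain survives when the directions are generated by only $\mathcal O(d\log d)$ random Givens rotations. We give a self-contained proof of their theorem in about a page. The key observation is that the i.i.d. and orthogonal estimators have the same form, with one shared radius in the first and independent radii in the second. The law of total variance then compares them. No series expansion, special function or mixing-time theorem is used. The proof also gives an explicit gap, a universal constant in the number of rotations, and a guarantee for arbitrarily close pairs of distinct points.

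## 1. Introduction

Random features replace a kernel by a Monte Carlo average, so that kernel methods can be run with linear algorithms (Rahimi & Recht, 2007). The error of this average can be reduced by making the samples orthogonal (Yu et al., 2016; Choromanski et al., 2018), a technique known as orthogonal Monte Carlo (OMC).

Uniformly random orthogonal matrices are expensive to sample and to apply, and in practice cheaper approximations take their place. The main theorem of Choromanski et al. (2019, Theorem 5.5) justifies one such approximation. For the Gaussian kernel on a bounded set in high dimension, $\mathcal O(d\log d)$ steps of Kac's random walk give a smaller mean squared error (MSE) than i.i.d. sampling.

The established route to this result has two substantial ingredients: a high-dimensional expansion of the variance of exact OMC, and the mixing theory of Kac's walk on the sphere. We replace the first by a conditioning argument, and keep only a one-step calculation from the second.

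Our contributions are as follows:

1. We give a short, non-asymptotic proof that exact OMC improves on i.i.d. sampling. To our knowledge this argument is new; see Section 4.2.
2. We combine it with a contraction estimate of Pillai & Smith (2017), which we reprove, to obtain the full theorem with $Cd\log d$ rotations for any $C>4$; see Section 4.1.
3. We show that the same proof covers scale mixtures of Gaussian kernels; see Section 4.3.

## 2. Orthogonal Random Features

Let $d\ge2$ and $K(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|^2/2)$ on $\mathbb R^d$. Any other fixed bandwidth reduces to this one by rescaling. Frequencies $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^d$ define the estimator

$$\widehat K(\mathbf x,\mathbf y)=\frac1m\sum_{i=1}^m\cos\big(\mathbf w_i^\top(\mathbf x-\mathbf y)\big),$$

whose MSE is $\mathbb E[(\widehat K(\mathbf x,\mathbf y)-K(\mathbf x,\mathbf y))^2]$. Throughout, $m=ld$, and the frequencies form $l$ independent, identically distributed blocks of size $d$.

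**Definition 2.1.** *The* base *estimator uses i.i.d. $N(\mathbf 0,\mathbf I_d)$ frequencies. A block of the* orthogonal *estimator consists of the rows of $\mathbf{DQ}$. Here $\mathbf Q$ is a Haar orthogonal matrix, $\mathbf D=\mathrm{diag}(\sqrt{S_1},\dots,\sqrt{S_d})$, and the $S_i$ are i.i.d. $\chi^2_d$ variables independent of $\mathbf Q$. The two errors are denoted $\mathrm{MSE}_{\rm base}$ and $\mathrm{MSE}_{\rm ort}$.*

Earlier comparisons of these estimators work with the covariance of two features. Yu et al. (2016) expand it in $1/d$, Choromanski et al. (2018) extend the high-dimensional analysis to other radial basis function (RBF) kernels, and Reid et al. (2023) use Hankel transforms. Demni & Kadri (2024) treat frequencies of fixed length through Bessel functions. Lin et al. (2020) instead use negative dependence, but their MSE comparison requires an integrand monotone in $|\mathbf w^\top(\mathbf x-\mathbf y)|$, which excludes the cosine. Our argument never evaluates the covariance of two features.

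## 3. Approximate Orthogonal Random Features

Let $\mathbf G[i,j,\theta]$ be the Givens rotation through angle $\theta$ in the plane of coordinates $i$ and $j$.

**Definition 3.1** (Kac's random walk estimator)**.** *Let*

$$\mathbf K_k=\mathbf G[I_k,J_k,\theta_k]\cdots\mathbf G[I_1,J_1,\theta_1],$$

*where the pairs $I_t\neq J_t$ and the angles $\theta_t\in[0,2\pi)$ are uniform and independent. The* Kac *estimator is obtained by replacing $\mathbf Q$ with $\mathbf K_k$ in Definition 2.1. Its error is denoted $\mathrm{MSE}_{\rm kac}$.*

For a unit vector $\mathbf u$, Pillai & Smith (2017) prove that $\mathbf K_k\mathbf u$ is close to uniform in total variation after $Cd\log d$ steps, for $C>200$. Their proof begins with a simple contraction of the squared coordinates. Most of the work then goes into a non-Markovian coupling that makes two walks meet exactly. Recent refinements include cutoff from a coordinate vector (Jain & Mizgerd, 2026) and Wasserstein bounds for several columns (Pillai et al., 2026).

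We need only the initial contraction. In using it directly we follow Jain et al. (2022), who did so for linear dimensionality reduction.

## 4. Approximation Theory

We first state the theorem, then the two lemmas behind it, and finally an extension. Appendix A contains the entire proof of the main result.

### 4.1. Gaussian Kernel Analysis

**Theorem 4.1** (Kac's random walk improves on i.i.d. sampling)**.** *Let $r=\|\mathbf x-\mathbf y\|>0$ and $m=ld$, and put*

$$\eta=\sqrt{m(d+2)}\;e^{-k/(4d)},\qquad \gamma=e^{-r^2}-\frac{3}{d+2}-3\eta .$$

*If $\gamma>0$, then*

$$\mathrm{MSE}_{\rm kac}\le \mathrm{MSE}_{\rm base}-\frac{\gamma\, r^4}{2m}. \tag{1}$$

*In particular, fix $B>0$, $l\in\mathbb N$ and $C>4$. There is $d_0=d_0(B,l,C)$ such that*

$$\mathrm{MSE}_{\rm kac}<\mathrm{MSE}_{\rm base}$$

*whenever $d\ge d_0$, $k\ge Cd\log d$ and $0<\|\mathbf x-\mathbf y\|\le B$.*

Choromanski et al. (2019) state the strict inequality for points in a set of diameter at most $B$ with an $\epsilon$-ball about the origin removed, and allow $C$ to depend on $B$ and $\epsilon$. Their statement must be read with $\mathbf x\ne\mathbf y$, since both errors vanish when $\mathbf x=\mathbf y$. Theorem 4.1 covers every other pair. It needs no $\epsilon$, and $C=5$ serves for all $B$.

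The number of blocks may also grow with the dimension: (1) gives the same conclusion simultaneously for all $l\le d^p$ if $C>4+2p$. Some relation between $k$ and $l$ is unavoidable, because the Kac estimator is in general biased (Appendix C).

### 4.2. Shared and Independent Radii

Let $\mathbf u=(\mathbf x-\mathbf y)/r$ and $h(s)=\cos(r\sqrt s)$ for $s\ge0$. Take $\mathbf g\sim N(\mathbf 0,\mathbf I_d)$ and set

$$S=\|\mathbf g\|^2,\qquad b_i=g_i^2/S,\qquad a_i=(\mathbf K_k\mathbf u)_i^2 .$$

By rotational invariance, $\mathbf g/\|\mathbf g\|$ is uniform on the sphere and independent of $S\sim\chi_d^2$. Let $S_1,\dots,S_d$ be i.i.d. $\chi^2_d$ variables, independent of everything else. Single blocks of the Kac, orthogonal and base estimators are distributed, respectively, as

$$X=\frac1d\sum_{i=1}^d h(S_ia_i),\qquad Y=\frac1d\sum_{i=1}^d h(S_ib_i),\qquad Z=\frac1d\sum_{i=1}^d h(Sb_i). \tag{2}$$

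For $X$ this is the definition. For $Y$ it holds because $\mathbf{Qu}$ is uniform on the sphere. For $Z$ it holds because the projections $(\mathbf w_i^\top\mathbf u)_{i=1}^d$ of i.i.d. frequencies form a standard Gaussian vector, and $h(Sb_i)=\cos(rg_i)$.

Expression (2) explains the benefit of orthogonality. Given $\mathbf b$, the variables $Y$ and $Z$ have the same mean. The fluctuations of the independent radii in $Y$ average out, while those of the shared radius in $Z$ do not.

**Lemma 4.2** (Independent radii reduce variance)**.** *We have $\mathbb EY=\mathbb EZ=K(\mathbf x,\mathbf y)$ and*

$$\operatorname{Var}Z-\operatorname{Var}Y\ge\frac{r^4}{2d}\Big(e^{-r^2}-\frac3{d+2}\Big).$$

This recovers the leading term of Yu et al. (2016, Theorem 1), with an explicit remainder. To pass from $Y$ to $X$, it suffices to make $\mathbf a$ close to $\mathbf b$.

**Lemma 4.3** (Pillai & Smith, 2017, Lemma 3.3)**.** *There is a coupling of $\mathbf a$ and $\mathbf b$ with $\mathbb E\|\mathbf a-\mathbf b\|^2\le2e^{-k/(2d)}$.*

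Since $h$ is $r^2/2$-Lipschitz, the resulting loss in MSE carries the same factor $r^4$ as the gain in Lemma 4.2. This is why no lower bound on $r$ is needed.

### 4.3. Analysis of Other RBF Kernels

Now let $K(\mathbf x,\mathbf y)=\mathbb E[e^{-\tau r^2/2}]$ for a random variable $\tau\ge0$ whose law does not depend on $d$. The three estimators are defined by multiplying each frequency by an independent copy of $\sqrt\tau$.

**Theorem 4.4.** *Suppose $0<\nu:=\mathbb E\tau^2<\infty$. Then Theorem 4.1 holds for this kernel, with $r^4$ in (1) replaced by $\nu r^4$, and $e^{-r^2}$ in $\gamma$ replaced by*

$$\rho(r)=\nu^{-1}\big(\mathbb E[\tau e^{-\tau r^2/2}]\big)^2 .$$

Choromanski et al. (2019) also announce results beyond the Gaussian kernel in their supplement. We have worked from their main text only, and do not claim that the hypotheses of the two extensions coincide.

## 5. Conclusion

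The advantage of Kac's random walk over i.i.d. sampling follows from one conditional variance comparison and one second-moment recursion. We have not optimised the constants. Our threshold $d_0$ grows exponentially in $B^2$, and the proof does not reach the value $C=2$ used in the experiments of Choromanski et al. (2019). Their theorem makes no claim on either point.

## References

Choromanski, K., Rowland, M., Sarlos, T., Sindhwani, V., Turner, R. E., and Weller, A. The geometry of random features. In *AISTATS*, 2018.

Choromanski, K., Rowland, M., Chen, W., and Weller, A. Unifying orthogonal Monte Carlo methods. In *ICML*, PMLR 97:1203–1212, 2019.

Demni, N. and Kadri, H. Orthogonal random features: Explicit forms and sharp inequalities. *Transactions on Machine Learning Research*, 2024.

Jain, V. and Mizgerd, C. Total variation cutoff for Kac's walk on the sphere. arXiv:2607.13401, 2026.

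Jain, V., Pillai, N. S., Sah, A., Sawhney, M., and Smith, A. Fast and memory-optimal dimension reduction using Kac's walk. *Ann. Appl. Probab.*, 2022.

Lin, H., Chen, H., Zhang, T., Laroche, C., and Choromanski, K. Demystifying orthogonal Monte Carlo and beyond. In *NeurIPS*, 2020.

Pillai, N. S. and Smith, A. Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Ann. Appl. Probab.*, 27(1):631–650, 2017.

Pillai, N. S., Smith, A., and Vaikuntanathan, V. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. In *NIPS*, 2007.

Reid, I., Choromanski, K., Likhosherstov, V., and Weller, A. Simplex random features. In *ICML*, 2023.

Yu, F., Suresh, A., Choromanski, K., Holtmann-Rice, D., and Kumar, S. Orthogonal random features. In *NIPS*, 2016.

## Appendix

## A. Proof of the Main Result

We use the notation of (2), and the moments $\operatorname{Var}S=2d$ and $\mathbb ES^2=d(d+2)$. Since $|\sin t|\le|t|$, we have $|h'|\le r^2/2$. Hence, for a square-integrable $V\ge0$ with an independent copy $V'$,

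$$\operatorname{Var}h(V)=\tfrac12\mathbb E\big[(h(V)-h(V'))^2\big]\le\frac{r^4}{4}\operatorname{Var}V. \tag{3}$$

### A.1. Proof of Lemma 4.2

Each of $S,S_1,\dots,S_d$ is $\chi_d^2$ and independent of $\mathbf b$, so $W:=\mathbb E[Z\mid\mathbf b]=\mathbb E[Y\mid\mathbf b]$. Therefore $\mathbb EY=\mathbb EZ=\mathbb E\cos(rg_1)=e^{-r^2/2}$, and the law of total variance gives

$$\operatorname{Var}Z-\operatorname{Var}Y=\mathbb E[(Z-W)^2]-\mathbb E[(Y-W)^2]. \tag{4}$$

Given $\mathbf b$, the summands of $Y$ are independent. Also $\mathbb Eb_i^2=\mathbb Eg_i^4/\mathbb ES^2=3/(d(d+2))$. Applying (3) conditionally on $\mathbf b$,

$$\mathbb E[(Y-W)^2]\le\frac1{d^2}\sum_{i=1}^d\frac{r^4}{4}\cdot2d\cdot\mathbb Eb_i^2=\frac{r^4}{2d}\cdot\frac3{d+2}. \tag{5}$$

Next, $W$ is independent of $S=\sum_jg_j^2$, and the $g_j$ are i.i.d. Thus

$$\operatorname{Cov}(Z-W,S)=\operatorname{Cov}(Z,S)=\mathbb E\big[(g_1^2-1)\cos(rg_1)\big]=-r^2e^{-r^2/2},$$

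where the last equality follows by differentiating $\mathbb E\cos(rg_1)=e^{-r^2/2}$ twice. By Cauchy–Schwarz,

$$\mathbb E[(Z-W)^2]\ge\frac{\operatorname{Cov}(Z-W,S)^2}{\operatorname{Var}S}=\frac{r^4}{2d}\,e^{-r^2}. \tag{6}$$

Substituting (5) and (6) into (4) proves the lemma. ∎

### A.2. Proof of Lemma 4.3

This is the proportional coupling argument of Pillai & Smith (2017). A uniform rotation sends a planar vector to a uniform point on its circle. One step of the walk therefore acts on squared coordinates, in distribution, as the random linear map

$$\mathbf T:\ (v_I,v_J)\mapsto(v_I+v_J)(\cos^2\psi,\ \sin^2\psi),$$

with the other coordinates unchanged. Here the pair $I\ne J$ and the angle $\psi$ are uniform and independent. The map preserves $\sum_iv_i$. Since $\mathbb E[\cos^4\psi+\sin^4\psi]=3/4$, every fixed $\mathbf v\in\mathbb R^d$ satisfies

$$\begin{aligned}\mathbb E\|\mathbf{Tv}\|^2&=\|\mathbf v\|^2+\mathbb E\big[\tfrac34(v_I+v_J)^2-v_I^2-v_J^2\big]\\&=\Big(1-\frac1{2d}\Big)\|\mathbf v\|^2+\frac32\cdot\frac{(\sum_iv_i)^2-\|\mathbf v\|^2}{d(d-1)}.\end{aligned} \tag{7}$$

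Apply the same $k$ independent copies of $\mathbf T$ to $(u_i^2)_{i=1}^d$ and to an independent copy of $\mathbf b$. The first output has the law of $\mathbf a$. The second has the law of $\mathbf b$, because rotations preserve the uniform distribution on the sphere.

Both inputs are probability vectors, so their difference has squared norm at most $2$, and its coordinate sum is zero at every step. Iterating (7) gives $\mathbb E\|\mathbf a-\mathbf b\|^2\le2(1-\frac1{2d})^k\le2e^{-k/(2d)}$. ∎

### A.3. Proof of Theorem 4.1

Put $\sigma^2=r^4/(2m)$. By (3), $\mathrm{MSE}_{\rm base}=\operatorname{Var}h(g_1^2)/m\le\sigma^2$. The assumption $\gamma>0$ implies $\eta<1/3$ and $e^{-r^2}>3/(d+2)$. Dividing the inequality of Lemma 4.2 by the number $l$ of independent blocks gives

$$\mathrm{MSE}_{\rm ort}\le\mathrm{MSE}_{\rm base}-\sigma^2\Big(e^{-r^2}-\frac3{d+2}\Big)\le\sigma^2. \tag{8}$$

Couple $\mathbf a$ and $\mathbf b$ by Lemma 4.3, and use the same $S_1,\dots,S_d$, independent of $(\mathbf a,\mathbf b)$, in $X$ and $Y$. Convexity of the square and $|h'|\le r^2/2$ give

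$$\mathbb E[(X-Y)^2]\le\frac{r^4}{4d}\sum_{i=1}^d\mathbb E[S_i^2]\,\mathbb E[(a_i-b_i)^2]\le\frac{r^4}{2}(d+2)e^{-k/(2d)}=\sigma^2\eta^2. \tag{9}$$

Average $l$ independent copies of $(X,Y)$. By the triangle inequality, the resulting Kac and orthogonal estimators are within $\sigma\eta$ in $L^2$. Using (8) twice,

$$\mathrm{MSE}_{\rm kac}\le\big(\sqrt{\mathrm{MSE}_{\rm ort}}+\sigma\eta\big)^2\le\mathrm{MSE}_{\rm ort}+3\sigma^2\eta\le\mathrm{MSE}_{\rm base}-\sigma^2\gamma. \tag{10}$$

This is (1). Finally, if $k\ge Cd\log d$ and $r\le B$, then $d+2\le 2d$ gives

$$\gamma\ge e^{-B^2}-\frac3{d+2}-3\sqrt{2l}\;d^{\,1-C/4}.$$

For $C>4$, the right-hand side is positive for all sufficiently large $d$. ∎

## B. Proof of Theorem 4.4

Take i.i.d. copies $\tau_1,\dots,\tau_d$ of $\tau$, independent of everything else. In the $i$th summand of each of $X,Y,Z$, replace $h(s)$ by $h(\tau_is)$, which is $\tau_ir^2/2$-Lipschitz. This gives the block distributions of the three new estimators.

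Repeat A.1, conditioning on $(\mathbf b,\tau_1,\dots,\tau_d)$. Both $Y$ and $Z$ have mean $\mathbb Ee^{-\tau r^2/2}$, and (4) is unchanged. The bound (5) is multiplied by $\nu$. The covariance becomes $-r^2\mathbb E[\tau e^{-\tau r^2/2}]$, so the bound (6) becomes $\nu r^4\rho(r)/(2d)$.

Now put $\sigma^2=\nu r^4/(2m)$. The first inequality in (8) holds with $\rho(r)$ in place of $e^{-r^2}$. The calculation (9) gains a factor $\nu$, so again $\mathbb E[(X-Y)^2]\le\sigma^2\eta^2$. When $\gamma>0$, (3) gives

$$\mathrm{MSE}_{\rm ort}\le\mathrm{MSE}_{\rm base}\le\frac{r^4}{4m}\operatorname{Var}(\tau g_1^2)\le\tfrac32\sigma^2 .$$

By Cauchy–Schwarz $\rho\le1$, so $\gamma>0$ still forces $\eta<1/3$. Then $\sqrt6\,\eta+\eta^2\le3\eta$, and (10) holds as written. The last assertion follows as before, since $\rho(r)\ge\rho(B)>0$ for $r\le B$. ∎

## C. Dependence on the Number of Blocks

This section is not used in the proofs above. It shows that, for the Gaussian kernel and fixed $d\ge3$ and $k$, the strict inequality cannot hold for all $l$ and all pairs.

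Take $\mathbf u=\mathbf e_1$ and write $\Theta=1-\frac{d+2}{2d(d-1)}>0$. By (7), each step of the walk changes $q=\mathbb E\|\mathbf a\|^2$ into $\Theta q+\frac3{2d(d-1)}$. Starting from $q=1$, after $k$ steps we have

$$(d+2)\,\mathbb E\|\mathbf a\|^2=3+(d-1)\Theta^k>3 .$$

The function $r\mapsto\mathbb EX$ is entire, because $a_i\le1$ and $\sqrt{S_i}$ has all exponential moments. Its fourth derivative at zero is $(d+2)\mathbb E\|\mathbf a\|^2$, whereas that of $e^{-r^2/2}$ is $3$. The bias therefore vanishes only at isolated values of $r$. At every other $r$, $\mathrm{MSE}_{\rm kac}$ is at least the squared bias, which is positive and independent of $l$, while $\mathrm{MSE}_{\rm base}\to0$ as $l\to\infty$. ∎
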